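# A Hybrid Method for Learning Minimum-Edge I-maps of Sparse Gaussian Models in Time $(2-\varepsilon)^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid structure learning aims for an I-map with the fewest edges and, among those, the best score. The hybrid search of Schulte, Frigo and Greiner is only guaranteed to reach some I-map. Without a faithfulness assumption, the fastest known classical method that guarantees the fewest edges is a dynamic program over all $2^n$ subsets of the $n$ variables. We give a hybrid algorithm that, for every nonsingular Gaussian distribution, almost surely returns a best-scoring minimum-edge I-map on all large samples. For each $c$ there is an $\varepsilon>0$ such that it takes time $O((2-\varepsilon)^n)$ whenever the distribution has an I-map with at most $cn$ edges. Neither faithfulness nor a degree bound is assumed. The constant $\varepsilon$ is very small, so the gain is theoretical. Under the randomized Exponential Time Hypothesis, exponential time is necessary already for $c=2$.

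## 1 Introduction

A linear Gaussian Bayes net describes a distribution by a directed acyclic graph (DAG) in which each variable is a linear combination of its parents plus independent normal noise. A DAG that can represent a given distribution in this way is an I-map of it [22]. Every complete DAG is an I-map, so the difficulty lies in finding a small one.

Constraint-based learners look for it with statistical tests, score-based learners optimize a model selection score, and hybrid learners do both. Schulte, Frigo and Greiner [25] proposed a hybrid criterion with three priorities: represent the dependencies, then minimize the number of edges, then maximize the score. Their Proposition 1 says that, with correct tests and a consistent decomposable score, their IGES procedure returns an I-map in the large-sample limit. This addresses the first priority. We meet all three, and for sparse distributions we do so exponentially faster than exhaustive search.

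**Motivation.** If the distribution is faithful to a DAG, greedy equivalence search (GES) finds a minimum-edge I-map [5]. Hidden variables and cancelling paths can destroy faithfulness. GES then still reaches an inclusion-optimal I-map [7], but it need not have the fewest edges. The sparsest permutation method [24] minimizes the edge count for every Gaussian, and dynamic programming over subsets [15, 21, 26] implements it in time $2^n n^{O(1)}$. To our knowledge, no classical algorithm with a smaller base was known for general sparse targets, even with bounded in-degree.

**Overview of the Search Method.** The dynamic program visits every set that might begin an optimal ordering. Suppose that many nodes have small Markov blankets. We show that the position of such a node can often be predicted from the positions of its blanket members, and that only an exponentially small fraction of all sets agree with most of these predictions.

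A sparse DAG need not have any small blankets, since one node with $n-1$ parents can fill them all. However, nodes with many parents are rare, so their contribution to the inverse covariance matrix has low rank. We guess a small set of nodes and use rank tests to remove this contribution.

Section 2 fixes notation. Section 3 presents the algorithm and proves the main theorem. Section 4 gives better constants in special cases and a lower bound.

**Contributions.** (1) An exact large-sample method for all nonsingular Gaussians that takes time $O((2-\varepsilon_c)^n)$ if some I-map has at most $cn$ edges (Theorem 1). Exactness alone is available from exhaustive search; the running time is new. (2) Versions that need only independence tests when many blankets are small (Corollary 1). (3) A conditional exponential lower bound for $c=2$ (Proposition 1).

**Related Work.** *Score-based Methods.* For arbitrary decomposable scores, quantum algorithms can beat base 2 if the candidate parent sets are not too numerous, while classical algorithms cannot under the Strong Exponential Time Hypothesis [12]. Large-sample learning is NP-hard for discrete variables [6]. Greedy and relaxed versions of the sparsest permutation method scale well [16, 20], but do not guarantee the minimum for all Gaussians.

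*Constraint-based and Hybrid Methods.* Under faithfulness, $n^{O(k)}$ independence tests suffice and $2^k-k-1$ are necessary, where $k$ is the size of the largest undirected clique of the essential graph [9]. Perrier et al. [23] obtain a base below 2 given a bounded-degree graph that contains the solution. The nonzero pattern of the inverse covariance matrix has been used to confine the search in this way [17, 19]. That requires a faithfulness-type assumption, because a minimum-edge I-map can have edges outside this pattern.

*Techniques.* Pruning a subset dynamic program by excluded local patterns is due to Björklund et al. [2]. It has been extended to bounded average degree [8] and to graphs with many low-degree vertices [28], and our choice of a degree threshold follows [8]. Sparse and low-rank decompositions of the inverse covariance appear in [3]. Recovering a low-rank part from off-diagonal blocks is a classical device of factor analysis [1].

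## 2 Basic Definitions

The sample consists of $m$ independent draws from a Gaussian distribution $\rho$ on a set $\mathbf V$ of $n$ variables. The covariance matrix is nonsingular, with inverse $K$. We write $K[A,B]$ for the submatrix with rows $A$ and columns $B$, and $A+X$ for $A\cup\{X\}$. The **Markov blanket** of $X$ is the set of $Y\ne X$ with $K(X,Y)\neq0$.

A DAG is an **I-map** of $\rho$ if all its d-separations are conditional independencies of $\rho$. A **minimum-edge I-map** has the fewest edges among all I-maps. The **family** of a node $W$ consists of $W$ and its parents. A score is **decomposable** if it is a sum of local scores, one for each node given its parents. The **BIC score** is the maximized log-likelihood minus $\frac12\ln m$ per parameter.

For an ordering $\sigma$ of $\mathbf V$, the DAG $G_\sigma$ has an edge $X\to W$ if $X$ precedes $W$ and the two are dependent given the other predecessors of $W$. It is an I-map, and it is a subgraph of every I-map with topological order $\sigma$ [22, 24]. Hence a minimum-edge I-map $G$ satisfies

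$$G=G_\sigma\quad\text{for every topological order }\sigma\text{ of }G. \tag{1}$$

Let $G$ satisfy (1). Center the variables, regress each $W$ on its parents, and write the standardized residual as $\sum_X \ell_X(W)\,X$. This defines a vector $\ell_X\in\mathbb R^{\mathbf V}$ for each node $X$. The residuals are uncorrelated and have unit variance, so

$$K(X,Y)=\langle \ell_X,\ell_Y\rangle,\qquad \ell_X(W)\ne0\iff X\text{ is in the family of }W. \tag{2}$$

Let $u(X)$ be the number of families that contain $X$. Both $\sum_X u(X)$ and the sum of all family sizes equal $n$ plus the number of edges.

## 3 Algorithm Design for Minimum-Edge I-map Learning

We describe the tests first, then the search that they constrain, and then its analysis.

### 3.1 Use of Independence and Rank Tests

An *independence test* rejects $X\perp\!\!\!\perp Y\mid A$ if the sample partial correlation exceeds $m^{-1/4}$ in absolute value. A *rank test* reports the rank of $K[A,B]$ as the number of singular values of its sample estimate that exceed $m^{-1/4}$. Unlike the growth phase of IGES, our search relies on acceptances as well as rejections.

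By the law of the iterated logarithm, the error of the sample covariance matrix is almost surely $O(\sqrt{\ln\ln m/m})$. The finitely many test statistics are locally Lipschitz functions of this matrix. So with probability 1, all tests are correct for all sufficiently large $m$.

A **frame** is a triple $(Q,Y_1,Y_2)$ with $Y_1,Y_2\subseteq Q\subseteq\mathbf V$. Rank tests attach two kinds of object to a frame.

1. The **frame graph** $\Gamma$ has node set $\mathbf V\setminus Q$. Distinct nodes $X,X'$ are adjacent if, in one order or the other,
$$\operatorname{rank}K[Y_2+X,\;Y_1+X']>|Y_2|. \tag{3}$$
We write $\Gamma(X)$ for the set of neighbors of $X$.

2. Each $B\subseteq\mathbf V\setminus Q$ with $|B|\le|Q|$ defines a **flat**
$$P_B=\{X\notin Q:\ \operatorname{rank}K[B+X,Q]=\operatorname{rank}K[B,Q]\}.$$

For the empty frame, $\Gamma(X)$ is the Markov blanket of $X$ and the only flat is $\mathbf V$.

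### 3.2 Exact Search Algorithm

*Constants.* For positive integers $c$ and $b$, put $q=c+1$ and

$$p=2^{-b-1},\quad \beta=\frac1{4(b+1)},\quad s=\frac{8q}{p\beta},\quad D=\frac{8b\,2^s}{p},\quad \gamma=\frac{p^2\beta}{2(b+1)D},\quad \delta=\Big(\frac{\gamma}{20}\Big)^2 .$$

Note that $\delta\le\gamma\le p\beta2^{-s}/8<1/4$.

For each $c$ we define scales $t_1<t_2<\cdots$, starting from $t_1=1$. Given $t_k$, take the constants for $b=4qt_k$, and let $t_{k+1}$ be the least integer with

$$\sum_{T=t_k}^{t_{k+1}}\frac1T>\frac{12q^2}{\delta^2}. \tag{4}$$

None of these numbers depends on $n$ or $\rho$.

*Predictions.* Fix $c$, $b$ and a frame. Greedily choose a maximal set $J$ of pairwise nonadjacent nodes among those with at most $b$ neighbors in $\Gamma$. Put $j=|J|$, and discard the frame if $j<\beta n$. Let $Z$ be the set of nodes with more than $D$ neighbors in $J$. Then $Z\cap J=\emptyset$ and $|Z|\le bj/D$.

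Given a set $A\subseteq\mathbf V$ and a flat $P$, we say:

- $X\in J$ is **due** if $X\in P$ and $\Gamma(X)\subseteq A$.
- $X\in J$ is a **mismatch** if $\Gamma(X)\setminus Z\subseteq A$ and exactly one of the statements "$X$ is due" and "$X\in A$" holds.
- $(A,P)$ is **admissible** if it has at most $pj/2$ mismatches.

*Steps.* A step from a set $A$ chooses a node $W\notin A$ and a flat $P$. It appends $W$ and then, in a fixed order, all remaining nodes that are due for $(A+W,P)$. The step is allowed if $(A',P)$ is admissible, where $A'$ is the resulting set. Independence tests assign parents to each appended node as in the definition of $G_\sigma$.

Thus a path of allowed steps from $\emptyset$ to $\mathbf V$ builds an ordering $\sigma$ and the DAG $G_\sigma$. One DAG is *better* than another if it has fewer edges, or equally many edges and a higher score. The edges and local scores added by a step depend only on $(A,W,P)$. We can therefore find a best path by processing the reachable sets in order of size and keeping one best partial DAG for each.

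> **Algorithm 1** Exact hybrid search.
>
> *Input:* a sample over $\mathbf V$.
> *Calls:* independence tests, rank tests, a decomposable score.
> *Output:* a DAG over $\mathbf V$.
>
> For $c=1,2,\dots$ do the following.
> 1. For each $k=1,\dots,4q$, set $b=4qt_k$. For each frame with $|Q|\le\delta n$ that is not discarded, compute a best path from $\emptyset$ to $\mathbf V$, if there is one, and record its DAG.
> 2. If the best DAG recorded so far has at most $cn$ edges, return it.

### 3.3 Analysis of the Search

**Theorem 1** *Let $\rho$ be a nonsingular Gaussian distribution on $n$ variables, and let the score be decomposable. With probability 1, the following hold for all sufficiently large sample sizes.*

1. *Algorithm 1 returns a minimum-edge I-map of $\rho$ that has the highest score among all minimum-edge I-maps. If the score is BIC, the output maximizes it over all DAGs.*
2. *If $\rho$ has an I-map with at most $cn$ edges, the algorithm uses $O((2-\varepsilon_c)^n)$ tests, local score evaluations and other operations. Here $\varepsilon_c>0$ and the implied constant depend only on $c$.*

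By Section 3.1, we may assume that all tests are correct. The first lemma shows that few sets are visited. The other four show that no optimal DAG is lost.

**Lemma 1** *For each frame that is not discarded and each flat $P$, at most $2^ne^{-\gamma n}$ sets $A$ make $(A,P)$ admissible.*

*Proof.* Fix $A\cap Z$ and include every other node in $A$ independently with probability $1/2$. Let $f$ count the mismatches. Whether $X$ is due does not depend on whether $X\in A$. So $X\in J$ is a mismatch with probability $2^{-|\Gamma(X)\setminus Z|-1}\ge p$, and $\mathbb Ef\ge pj$.

Changing the membership of a node $Y\notin Z$ changes $f$ by at most $d_Y$, the number of $X\in J$ with $Y\in\Gamma(X)+X$. We have $d_Y\le D$ and $\sum d_Y\le(b+1)j$. The bounded differences inequality [18] states that $\Pr[f\le\mathbb Ef-\tau]\le\exp(-2\tau^2/\sum d_Y^2)$. Taking $\tau=pj/2$ gives

$$\Pr[f\le pj/2]\le\exp\Big(-\frac{p^2j}{2(b+1)D}\Big)\le e^{-\gamma n}.$$

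This holds for every choice of $A\cap Z$. ∎

Now fix a DAG $G$ satisfying (1) and an integer $T\geq1$. Call a node and its family **light** if the family has at most $T$ members, and **heavy** otherwise. Split $\ell_X$ into its light coordinates $a_X$ and its heavy coordinates $r_X$. Put

$$S(X,Y)=\langle a_X,a_Y\rangle=K(X,Y)-\langle r_X,r_Y\rangle,\qquad N(X)=\{Y\ne X:S(X,Y)\ne0\}.$$

By (2), every member of $N(X)$ shares a light family with $X$. The converse can fail through cancellation, and the next two lemmas limit such failures. The first is a form of the envelope property of Cholesky factors [10].

**Lemma 2** *Let $X$ be light, and let $W$ be the last node of $N(X)+X$ in a topological order of $G$. If $W=X$, the parent set of $X$ is $N(X)$. Otherwise $W$ is a light child of $X$.*

*Proof.* The support of $a_X$ consists of $X$ and its light children. Let $W'$ be its last node. Each $a_Y$ is supported on $Y$ and later nodes. Hence $S(X,Y)=0$ for $Y$ after $W'$, while $S(X,W')=\ell_X(W')\ell_{W'}(W')\ne0$. So $W'=W$. If $W=X$, then $S(X,Y)=\ell_X(X)\ell_Y(X)$, which is nonzero exactly on the family of $X$. ∎

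The second uses the disjoint-subcube argument of Hansel [11]. Related bounds for orthogonal matrices appear in [4].

**Lemma 3** *Suppose that $S(X,X')=0$ for all distinct $X,X'\in J$. Then a light node $W$ has at most $2^s$ parents $X\in J$ with $u(X)\le s$.*

*Proof.* For each such parent, multiply $a_X$ by $\pm1$ to make its $W$-coordinate positive. Two of the resulting vectors are orthogonal and agree in sign at $W$, so they have opposite nonzero signs at some other coordinate. Choose a uniformly random sign for every coordinate. The events "all nonzero entries of the vector for $X$ have the chosen signs" are then pairwise disjoint. Each has probability at least $2^{-s}$. ∎

Call a frame **true** for $(G,T)$ if

- (i) $Q$ contains all heavy nodes,
- (ii) $\Gamma(X)=N(X)\setminus Q$ for all $X\notin Q$, and
- (iii) for every $A\subseteq\mathbf V$, the set $\{X\notin Q: N(X)\cap Q\subseteq A\}$ is a flat.

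**Lemma 4** *If $G$ has at most $cn$ edges, then round $c$ of Algorithm 1 examines a frame that is true for $(G,T)$ for some $T$, and does not discard it.*

*Proof.* *Choice of scale.* The family sizes sum to at most $qn$. So for some $k\le4q$, the families with size in $(t_k,t_{k+1}]$ have total size at most $n/4$. Use the constants for $b=4qt_k$.

Let $h(T)$ count the families with more than $T$ members. Then $\sum_{T\ge1}h(T)\le qn$. By (4), some $T\in[t_k,t_{k+1}]$ satisfies

$$T\,h(T)\le\frac{\delta^2n}{12q}. \tag{5}$$

Fix this $T$ and write $h=h(T)$. The vectors $r_X$ lie in $\mathbb R^h$.

*Construction of the frame.* Let $V_1$ be the set of light nodes with $u(X)\le2q/\delta$. For $i=1,2$ in turn, choose $Y_i\subseteq V_i$ so that $(r_y)_{y\in Y_i}$ is a basis of the span of $\{r_X:X\in V_i\}$, and put

$$V_{i+1}=V_i\setminus\bigcup_{y\in Y_i}(N(y)+y).$$

Let $Q=\mathbf V\setminus V_3$. It contains $Y_1$, $Y_2$ and the heavy nodes, so (i) holds.

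At most $\delta n/2$ nodes have $u(X)>2q/\delta$. Also $|Y_i|\le h$, and $|N(y)+y|\le2qT/\delta$ for $y\in V_1$. By (5),

$$|Q|\le\frac{\delta n}2+h+\frac{4qTh}{\delta}\le\frac{\delta n}2+\frac{6qTh}\delta\le\delta n.$$

So the algorithm examines this frame.

*Property (ii).* The map $\varphi(r)=(\langle r,r_y\rangle)_{y\in Y_1}$ is a linear bijection from the span of $\{r_X:X\in V_1\}$ to $\mathbb R^{Y_1}$. Since $S$ vanishes between $V_2$ and $Y_1$,

$$K[X,Y_1]=\varphi(r_X)\qquad\text{for all }X\in V_2. \tag{6}$$

In particular, the rows of $K[Y_2,Y_1]$ are linearly independent.

Let $X,X'\in V_3$ be distinct, and write $r_X=\sum_{y\in Y_2}\alpha_yr_y$. By (6), $K[X,Y_1]=\sum_y\alpha_yK[y,Y_1]$. Since $S$ vanishes between $Y_2$ and $V_3$,

$$K(X,X')-\sum_{y\in Y_2}\alpha_yK(y,X')=K(X,X')-\langle r_X,r_{X'}\rangle=S(X,X').$$

Subtracting this combination of rows from row $X$ of the matrix in (3) therefore leaves zeros in the columns $Y_1$ and $S(X,X')$ in column $X'$. So (3) holds exactly when $S(X,X')\ne0$.

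*Property (iii).* For $X\in V_3$ and $z\in Q$, equation (6) gives

$$S(X,z)=K(X,z)-\langle\varphi^{-1}(K[X,Y_1]),r_z\rangle .$$

The right side is a linear function $\lambda_z$ of the row $K[X,Q]$, and $\lambda_z$ does not depend on $X$. The set in (iii) thus consists of the $X\in V_3$ whose rows lie in the common kernel of the $\lambda_z$ with $z\in Q\setminus A$. Choose a subset $B$ of this set whose rows form a basis for the span of all its rows. Then $|B|\le|Q|$, and the set equals $P_B$.

*Size of $J$.* At most $n/4$ nodes have $u(X)>4q$, at most $n/4$ lie in a family with size in $(t_k,T]$, and at most $n/4$ lie in $Q$. Every other node lies in at most $4q$ light families, each of size at most $t_k$. So at least $n/4$ nodes have at most $b$ neighbors in $\Gamma$. A maximal nonadjacent set among such nodes has at least $n/(4(b+1))=\beta n$ members. ∎

**Lemma 5** *Suppose that $G$ has at most $cn$ edges. If a frame is true for $(G,T)$, has $|Q|\le\delta n$, and is not discarded, then some path of allowed steps builds $G$.*

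*Proof.* Let $W_1,\dots,W_n$ be a topological order of $G$, and let $A_i=\{W_1,\dots,W_i\}$. Put $A_0^*=\emptyset$ and, for $i\ge1$,

$$A_i^*=A_i\cup\{X\in J:N(X)\subseteq A_i\},\qquad P_i=\{X\notin Q:N(X)\cap Q\subseteq A_i\}.$$

Each $P_i$ is a flat by (iii). By (ii), $N(X)$ is disjoint from $J$ for all $X\in J$. Hence, if $A$ differs from $A_i$ only inside $J$, a node $X\in J$ is due for $(A,P_i)$ exactly when $N(X)\subseteq A_i$.

If $W_i\in A^*_{i-1}$, then $W_i\in J$ and $A^*_i=A^*_{i-1}$, and we take no step. Otherwise the step that chooses $W_i$ and $P_i$ leads from $A^*_{i-1}$ to $A^*_i$. The parents of $W_i$ lie in $A_{i-1}$. Any further node $X$ appended in this step is light, lies outside $A_i$, and has $N(X)\subseteq A_i$. By Lemma 2, its parents lie in $A_i$. So these steps produce a topological order of $G$, and by (1) they build $G$.

It remains to show that $(A^*_i,P_i)$ is admissible. Every due node lies in $A^*_i$, so a mismatch $X$ lies in $A^*_i$ and is not due. Thus $X\in A_i$, and $N(X)\setminus A_i$ is nonempty. This set is contained in $Q\cup Z$, because $\Gamma(X)\setminus Z$ lies in $A^*_i\setminus J\subseteq A_i$. By Lemma 2, $X$ has a light child in $Q\cup Z$.

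At most $qn/s$ nodes have $u(X)>s$. By Lemma 3, the number of mismatches is therefore at most

$$\frac{qn}s+2^s\big(|Q|+|Z|\big)\le\frac{p\beta n}8+\frac{p\beta n}8+\frac{pj}8\le\frac{pj}2 .\qquad∎$$

*Proof of Theorem 1.* Every recorded DAG has the form $G_\sigma$ and so is an I-map. Let $c^*$ be the least positive integer such that some I-map has at most $c^*n$ edges. The algorithm cannot stop before round $c^*$. In that round, by Lemmas 4 and 5, each minimum-edge I-map is built by a path in some frame. A DAG at least as good is recorded for that frame. So the algorithm stops in round $c^*$ with a best-scoring minimum-edge I-map.

For BIC, compare the maximized log-likelihood of a DAG with that of a complete DAG. The deficit is $-\frac m2\sum_X\ln(1-\hat R_X^2)$. Here $\hat R_X$ is the sample multiple correlation of $X$ with its other predecessors in a topological order, given its parents. The population values all vanish exactly for I-maps. So the deficit is almost surely $O(\ln\ln m)$ for an I-map, and grows linearly in $m$ otherwise. Since an edge costs $\frac12\ln m$, eventually every BIC maximizer is a minimum-edge I-map. This proves part 1.

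For part 2, fix a round and a value of $k$. The number of subsets of $\mathbf V$ of size at most $\delta n$ is at most $e^{H(\delta)n}$, where

$$H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)\le2\sqrt\delta=\gamma/10.$$

With $M=e^{\gamma n/10}$, there are thus at most $M^3$ frames, each with at most $M$ choices of $B$. By Lemma 1, a frame has at most $1+M2^ne^{-\gamma n}$ reachable sets. Each set has at most $nM$ candidate steps, and each step needs polynomially many operations. The total is

$$M^5\,2^ne^{-\gamma n}\,n^{O(1)}=2^ne^{-\gamma n/2}\,n^{O(1)}.$$

The rounds up to $\lceil c\rceil$ use finitely many values $\gamma>0$, all independent of $n$ and $\rho$. Any $\varepsilon_c>0$ with $2-\varepsilon_c>2e^{-\gamma/2}$ for all of them proves part 2. ∎

Each test, and each local BIC score, takes polynomially many arithmetic operations on the sample covariance matrix. The *size of the saving* is limited by the choice of scale in Lemma 4. The resulting bound on $1/\varepsilon_c$ is a tower of exponentials of height $O(c)$.

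## 4 Evaluation of the Running Time

Our evaluation is theoretical. We first improve the constants in special cases, then show that exponential time cannot be avoided under a standard hypothesis.

### 4.1 Networks with Small Markov Blankets

**Corollary 1** *In the setting of Theorem 1, let $b,c,d$ be given positive integers. The following can be done with independence tests and local scores alone.*

1. *Suppose that $\rho$ has an I-map with at most $cn$ edges, and that at least $n/4$ nodes have Markov blankets of size at most $b$. Then a best-scoring minimum-edge I-map can be found in time $2^ne^{-\gamma n}n^{O(1)}$, where $\gamma=2^{-c\,2^{O(b)}}$. If $\rho$ has an I-map of in-degree at most $d$, this applies with $c=d$ and $b=2d(d+1)$.*
2. *If $\rho$ has an I-map of in-degree at most $d$, a best I-map among those of in-degree at most $d$ can be found in time $(2-2^{-O(d^2)})^nn^{O(1)}$.*

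*Proof.* Take $T=n$, so that all nodes are light and $S=K$. The empty frame is then true, and its graph comes from the tests of $X\perp\!\!\!\perp Y\mid\mathbf V\setminus\{X,Y\}$. In part 1 this frame is not discarded, so Lemmas 1 and 5 give the claim.

If some I-map has in-degree at most $d$, then by (2) the average blanket size is at most $d(d+1)$. So at least half of the blankets have size at most $b=2d(d+1)$.

For part 2, use this $b$, replace $D$ by $2bd/p$, and forbid steps that give a node more than $d$ parents. A best I-map of in-degree at most $d$ still satisfies (1). In the proof of Lemma 5, every mismatch is now a parent of a node of $Z$, so there are at most $d|Z|\le pj/2$ of them. Lemma 1 applies with $\gamma=p^2\beta/(2(b+1)D)=2^{-O(d^2)}$. ∎

### 4.2 A Lower Bound for Sparse Networks

The randomized Exponential Time Hypothesis implies that no bounded-error algorithm computes the independence number of $N$-vertex graphs of maximum degree 3 in time $2^{o(N)}$ [13, 14]. Our reduction adapts the hidden-variable gadget of [6].

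**Proposition 1** *Under this hypothesis, no algorithm finds a minimum-edge I-map from an exact rational covariance matrix in time $2^{o(n)}$ times a polynomial in the input length, even if some I-map has at most $2n$ edges.*

*Proof.* Take a graph with $N$ vertices, edge set $E$, maximum degree at most 3 and independence number $\alpha$. For each vertex $i$, create

$$x_i\to y_i\leftarrow x_i',\qquad v_i\to w_i,\qquad y_i\leftarrow g_i\to w_i,$$

where $g_i$ is hidden. For each edge $\{i,k\}$, add $y_i\to v_k$ and $y_k\to v_i$. There are $n=5N$ observed nodes.

Use unit error variances and independent uniform coefficients from $\{1,\dots,4^n\}$. Each d-connection between two observed nodes, given other observed nodes, corresponds to a covariance minor that is a nonzero polynomial in the coefficients [27]. (Rescaling the variables shows that fixing the error variances loses nothing.) There are at most $n^22^n$ such minors, each of degree at most $6n$. By the Schwartz–Zippel lemma, with probability $1-o(1)$ none vanishes. Assume this, and put $e_0=4N+2|E|$. We claim that the minimum number of edges is $e_0+2N-\alpha$, which is at most $9N<2n$.

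Consider any $G_\sigma$. The observed edges and the pairs $y_iw_i$ account for $e_0$ adjacencies. Let $I$ be the set of $i$ such that $w_i$ precedes $y_i$ and all descendants of $y_i$.

- If $i\in I$, the path $v_i\to w_i\leftarrow g_i\to y_i$ makes $v_i$ adjacent to $y_i$.
- If $i\notin I$, the path $x_i\to y_i\leftarrow g_i\to w_i$ makes $x_i$ adjacent to $w_i$, and likewise for $x_i'$.

The set $I$ is independent: for an edge $\{i,k\}$ inside $I$, each of $w_i,w_k$ would precede the other. So $G_\sigma$ has at least $e_0+2N-|I|\ge e_0+2N-\alpha$ edges.

Conversely, let $I$ be a maximum independent set. Keep the observed edges. Add $v_i,w_i\to y_i$ for $i\in I$, and $x_i,x_i',y_i\to w_i$ for $i\notin I$. This gives $e_0+2N-\alpha$ edges. A topological order lists all $x_i,x_i'$, then the $y_i$ with $i\notin I$, then $v_i,w_i,y_i$ for $i\in I$, and finally $v_i,w_i$ for $i\notin I$.

Integrating out $g_i$ leaves a density factor for $(y_i,w_i)$ given $(x_i,x_i',v_i)$. Its $w_i$-marginal depends only on $v_i$, and its $y_i$-marginal only on $x_i,x_i'$. So the density factorizes along this DAG, which is therefore an I-map. The minimum number of edges thus determines $\alpha$. ∎

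## 5 Conclusion and Future Work

In the large-sample limit, a hybrid search can meet all three priorities of [25] for every nonsingular Gaussian. When some I-map has a linear number of edges, the tests exclude all but an exponentially small fraction of the subsets that exhaustive search visits. No faithfulness assumption is needed, because Lemmas 2 and 3 limit the cancellation that any Gaussian can have.

Our constants are far too small to matter in practice. It remains open whether $1/\varepsilon_c$ can be made polynomial in $c$, and whether independence tests alone suffice when almost all Markov blankets are large.

## References

[1] T. W. Anderson and H. Rubin. Statistical inference in factor analysis. In *Third Berkeley Symposium*, vol. 5, 1956.

[2] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. The traveling salesman problem in bounded degree graphs. *ACM Transactions on Algorithms*, 8(2), 2012.

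[3] V. Chandrasekaran, P. Parrilo, and A. Willsky. Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40, 2012.

[4] G.-S. Cheon and B. Shader. Sparse orthogonal matrices and the Haar wavelet. *Discrete Applied Mathematics*, 101, 2000.

[5] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

[6] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

[7] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *UAI*, 2002.

[8] M. Cygan and M. Pilipczuk. Faster exponential-time algorithms in graphs of bounded average degree. *Information and Computation*, 243, 2015.

[9] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[10] A. George and J. Liu. *Computer Solution of Large Sparse Positive Definite Systems*. Prentice-Hall, 1981.

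[11] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris*, 258, 1964.

[12] J. Harviainen, K. Rychkova, and M. Koivisto. Quantum speedups for Bayesian network structure learning. arXiv:2305.19673.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

[14] D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? In *SODA*, 1999.

[15] M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *JMLR*, 5, 2004.

[16] W.-Y. Lam, B. Andrews, and J. Ramsey. Greedy relaxations of the sparsest permutation algorithm. In *UAI*, 2022.

[17] P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 15, 2014.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

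[19] I. Ng, Y. Zheng, J. Zhang, and K. Zhang. Reliable causal discovery with improved exact search and weaker assumptions. In *NeurIPS*, 2021.

[20] S. Oh, S.-Y. Oh, and G. Park. Relaxed sparsest-permutation formulation for causal discovery at scale. arXiv:2605.05568, 2026.

[21] S. Ott, S. Imoto, and S. Miyano. Finding optimal models for small gene networks. In *Pacific Symposium on Biocomputing*, 2004.

[22] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[23] E. Perrier, S. Imoto, and S. Miyano. Finding optimal Bayesian network given a super-structure. *JMLR*, 9, 2008.

[24] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, 2018.

[25] O. Schulte, G. Frigo, and R. Greiner. A hybrid method for learning edge-minimal Gaussian I-maps. Manuscript.

[26] T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *UAI*, 2006.

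[27] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[28] O. Zamir. Breaking the $2^n$ barrier for 5-coloring and 6-coloring. In *ICALP*, 2021.
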